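# The worst-case cost of k-means memory vectors in high-dimensional spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the index obtained by clustering $N$ unit vectors of $\mathbb R^d$ into $M$ memory units with k-means and ranking the units by their correlation with the query. The query is a noisy version of a database vector. The database is not assumed to follow any distribution.

If the noise does not exceed the quantization error, the right unit is among the first $O(d\sqrt M)$ with probability close to $1/2$. For databases of well-separated vectors, the search then costs $O(d^3N^{2/3})$ inner products. A bound sublinear in $N$ holds at every other noise level as well.

Both the exponent $2/3$ and the probability $1/2$ are optimal. Some databases require $N^{2/3-o(1)}$ inner products however small the noise, and others require $N^{1-o(1)}$ to reach a recall above $1/2$. Searching with a constant number of randomly perturbed copies of the query removes the second limit and gives any recall below $1$ with the same exponent.

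## 1 Introduction

This paper is about the cost of searching a database that has been partitioned by k-means. Each cluster is summarized by one vector, the query is compared with these summaries, and only the best clusters are scanned. This structure, the inverted file [2], [3], is widely deployed. Iscen et al. [1] studied it as a collection of hypothesis tests, calling the clusters *memory units* and the summaries *memory vectors*.

Their analysis assumes that the vectors of a unit are uniform on the sphere, or on a spherical cap when k-means is used. They report that the uniform model does not predict the performance measured on real descriptors, and that unequal unit sizes make the cost of a query vary widely. This leaves a basic question: what does the k-means objective guarantee about search when nothing is known about the database?

Other work does not answer it. Experiments show that k-means is a strong hash function [4], and there are methods to balance its clusters [6], improve their ranking [7] and predict their accuracy [8]. Cluster pruning has been analyzed with randomly sampled centers [5]. Guarantees for arbitrary data are known for partitions designed for the purpose [9], [10], [11], and worst-case analyses of graph indexes have appeared [12], [13]. To our knowledge, no sublinear bound was known for the k-means partition itself on arbitrary high-dimensional data.

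Our main contribution is such a bound, for the query model of [1]. It holds for every database and every optimal k-means solution, and also for solutions that a simple local search finds in polynomial time. It involves only the ratio $s$ of the noise to the quantization error. For every integer $t\ge2$ with $s^2\le t-1$, the median rank of the right unit is at most $M^{1-1/t}$, up to a polynomial in $d$.

The proof applies the sum construction of [1] to the memory vectors themselves. If many units outrank the right one, then sums of their memory vectors lead to a better k-means solution. Comparing the addition and the removal of a center is classical in local search [16] and quantization theory [17]. The averaging step is in the spirit of Maurey's method [18], and we control the selection bias of the noise by an entropy inequality, as in [19].

Our second contribution is to show that the bound is tight for all $s\le1$ and whenever $s^2$ is an integer. Muja and Lowe [14] observed that random data are among the hardest for nearest neighbor search. For k-means, they are a worst case when $s^2$ is an integer, but not when $s<1$. In that range the worst-case exponent stays at $1/2$ instead of vanishing with the noise.

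Our third contribution is a threshold at recall $1/2$. Above it, the usual ranking can be almost as slow as exhaustive search. We prove that query perturbation, an idea due to Panigrahy [15], removes this failure without changing the index.

Section 2 sets up the problem. Section 3 states the guarantees and Section 4 the matching lower bounds. Section 5 derives the cost of the search. All proofs are given in Section 6.

## 2 Problem Formulation

Let $\mathcal X$ be a set of $N$ unit vectors in $\mathbb R^d$, with $d\ge3$. A *codebook* is a list of unit vectors $m_1,\dots,m_M$, with $2\le M\le N$. Each $x\in\mathcal X$ is stored in the unit $j(x)$ that maximizes $x^\top m_j$, ties going to the smallest index. Unit $j$ holds $n_j$ vectors. We write

$$a_x=x^\top m_{j(x)},\qquad r_x=\sqrt{1-a_x^2},$$

and call $r_x$ the quantization error of $x$. A codebook is *optimal* if it maximizes the spherical k-means objective $Q=\sum_x a_x$. Each memory vector is then the normalized sum of its unit, provided that sum is nonzero.

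The query is $Y=\alpha x+\beta Z$, where $x$ is uniform in $\mathcal X$, $\alpha,\beta>0$ and $\alpha^2+\beta^2=1$. Given $x$, the noise $Z$ has the same law as $-Z$ and satisfies

$$\mathbb E\,e^{h^\top Z}\le e^{\|h\|^2/(2(d-1))}\quad\text{for all }h\in\mathbb R^d.\tag{1}$$

This covers hypothesis $\mathcal H_1$ of [1], with $Z$ a uniform unit vector orthogonal to $x$. It also covers *Gaussian noise*, $Z\sim\mathcal N(0,I_d/d)$. The ratio of noise to quantization error is

$$s_x=\frac{\beta}{\alpha r_x}.$$

The units that score at least as well as the right one form the set $B=\{j: m_j^\top Y\ge m_{j(x)}^\top Y\}$. The *rank* and the *cost* of the query are

$$R=|B|,\qquad C=M+\sum_{j\in B}n_j .$$

Thus $C$ is the number of inner products used by the search of [1] with the highest threshold that retrieves $x$. Rescaling $Y$ changes neither $R$ nor $C$.

No ranking can help if most of the database consists of near-copies of one vector, so the bounds on $C$ need a separation condition. We say that $\mathcal X$ has *coherence* $\mu\in[0,1)$ if $x^\top x'\le\mu$ for all distinct $x,x'\in\mathcal X$. For fixed $\alpha,\mu$ and $d/\log N\to\infty$, the vector $x$ is then the nearest neighbor of $Y$ with probability tending to $1$.

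We write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. Logarithms are natural.

## 3 Memory vectors built by k-means

### 3.1 Stable codebooks

We use only one consequence of optimality. The *gain* of a unit vector $z$ is the increase of $Q$ obtained by adding $z$ to the codebook:

$$\Gamma(z)=\sum_{x\in\mathcal X}(x^\top z-a_x)_+ .$$

For a unit vector $v$, let $\Pi_v$ be the law of a uniform point on a uniformly random great circle through $v$. Let $\Pi^t$ be the law obtained by drawing $t$ memory vectors uniformly with replacement, normalizing their sum into $v$, and sampling from $\Pi_v$. If the sum is zero, $v$ is any fixed unit vector.

A codebook is **stable of order $t$** if $\mathbb E\,\Gamma(z)\le5N/M$ under each of the laws $\Pi_{m_1},\dots,\Pi_{m_M}$ and $\Pi^t$.

**Proposition 1.** *An optimal codebook is stable of every order. For fixed $t$, any codebook can be made stable of order $t$, with probability at least $1-\delta$ and without decreasing $Q$, in $O(M^3Nd\log(M/\delta))$ operations.*

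Being a fixed point of Lloyd's iterations is not enough, since such a codebook can leave almost the whole database in one unit.

### 3.2 Rank of the right unit

**Theorem 1.** *Let $t\ge2$ be an integer and let $\tau\ge t$ and $K\ge1$ be real numbers. Take any database and any codebook that is stable of order $t$. Call $x$ admissible if $r_x>0$ and $s_x^2\le\tau(1-1/t)$, and put $\varepsilon_x=(2\,\mathbb P(R>K\mid x)-1)_+$. Then*

$$\frac1N\sum_{x\ \mathrm{admissible}}r_x^3\left(\frac{\varepsilon_xK}{M}\right)^{\tau}\le\frac{100\,d^2}{M}.\tag{2}$$

*In particular, suppose that all but a fraction $\eta$ of the vectors are admissible and have $r_x\ge r$. Then, for $0<\varepsilon<1$,*

$$\mathbb P(R\le K)\ge\frac{1-\varepsilon-\eta}{2}\qquad\text{for}\quad K=\frac1\varepsilon\left(\frac{100\,d^2}{r^3}\right)^{1/\tau}M^{1-1/\tau}.\tag{3}$$

Two choices of the parameters are of particular interest.

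- With $t=\tau=2$, the condition is $\beta/\alpha\le r_x$, and $K=10\,d\sqrt M/(\varepsilon r^{3/2})$.
- With $\tau=t$, the condition is $s_x^2\le t-1$, and $K$ grows as $M^{1-1/t}$.

The argument runs as follows. Suppose that $K$ units typically outrank that of $x$. If their memory vectors are close together, the noise can hardly favor one over another, so they are nearly tied with $m_{j(x)}$ on $x$ itself. If they are far apart, the noise has more effect, but normalizing a sum of $t$ of them recovers what the noise contributed. Either way, the equivalent of $K^t$ of the $M^t$ sums represent $x$ as well as its own memory vector does. Stability allows only a fraction $O(d^2/M)$ of the sums to do so.

### 3.3 Imbalance factor

The imbalance factor considered in [1] is $M\sum_j(n_j/N)^2$. It is at most $(M/N)\max_jn_j$.

**Theorem 2.** *In a stable codebook of any order, every unit $j$ satisfies $\sum_{x:\,j(x)=j}r_x^3\le100\,d^2N/M$. Suppose that $\mathcal X$ has coherence $\mu$, let $0<r^2<1-\mu$, and put $n_0=2/(1-\mu-r^2)$. Then each unit holds at most $n_0$ vectors with $r_x<r$, and*

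$$n_j\le n_0+\frac{100\,d^2}{r^3}\,\frac NM .\tag{4}$$

**Remark.** Theorem 1 and the first claim of Theorem 2 also hold for optimal Euclidean k-means codebooks, with units ranked by distance. See Section 6.8.

## 4 Worst-case investigation

In this section the noise is Gaussian, $\alpha\in(0,1)$ is fixed, and $d=\Theta(\log^3N)$. Powers of $d$ are therefore polylogarithmic factors.

### 4.1 Low noise

One might expect the exponent of $M$ in (3) to tend to zero with the noise. It does not.

**Theorem 3.** *For every $\varepsilon>0$ there are $c>0$ and arbitrarily large databases of coherence $3/4$ such that, for every $M$ and every optimal codebook,*

$$\mathbb P\big(C\le cN^{2/3}/d^3\big)\le1/3+\varepsilon .$$

*For a suitable $M=\Theta(N^{2/3}/d^3)$, also $\mathbb P(R\le c\sqrt M/d^4)\le1/3+\varepsilon$, and $r_x^2=2/3+o(1)$ for almost all $x$.*

Each database vector is a normalized sum of three atoms taken from a large dictionary. When k-means cannot afford a memory vector for each pair of atoms, it places a group of memory vectors around each single atom. The three groups relevant to $x$ are almost tied, and the noise decides which comes first.

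### 4.2 High recall

The probability $1/2$ in (3) cannot be raised either.

**Theorem 4.** *Fix $\varepsilon,\nu\in(0,1)$ and let $M=\lceil N^\nu\rceil$. For all large $N$ there is a database of coherence $3/4$ such that every optimal codebook satisfies*

$$\mathbb P\big(C<\varepsilon N/(2d^4)\big)\le1/2+\varepsilon .$$

Here a typical vector is almost tied between its own unit and a very large group of other units.

### 4.3 Random vectors

The next statement adapts to k-means the hypercontractivity argument used for hashing lower bounds [10]. We include it to compare Theorem 1 with the uniform model of [1].

**Proposition 2.** *Let the database vectors be independent and uniform on the sphere, and let $M=\lceil N^\nu\rceil$ with $0<\nu<1$. For every $\eta>0$, an optimal codebook has $R>M^{1-\alpha^2-\eta}$ with probability tending to $1$.*

For these data $r_x\to1$, so that $1-\alpha^2=s^2/(1+s^2)$ with $s=\beta/\alpha$. The worst-case exponent of $M$ in the rank, at any recall strictly between $1/3$ and $1/2$, is therefore as follows.

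| Ratio $s$ | Exponent | Lower bound from |
|---|---|---|
| $0<s\le1$ | exactly $1/2$ | Theorem 3 |
| $s^2=1,2,3,\dots$ | exactly $s^2/(1+s^2)$ | Proposition 2 |
| other $s>1$ | between $s^2/(1+s^2)$ and $\lceil s^2\rceil/(1+\lceil s^2\rceil)$ | Proposition 2 |

## 5 Application to similarity search

We compare two procedures on the same index.

**Plain search** scans the units by decreasing score. Its cost is $C$.

**Perturbed search** forms $J$ queries $Y+\theta\beta Z_i$, where the $Z_i\sim\mathcal N(0,I_d/d)$ are independent. It scans the $K$ best units for each of them.

**Theorem 5.** *Fix $\alpha$, $\mu$, $\varepsilon>0$, an integer $t\ge2$ and a real $\tau\ge t$ such that*

$$\beta^2/\alpha^2<\tau(1-1/t)(1-\mu).$$

*Take any database of coherence $\mu$ with $N$ large enough, and any codebook that is stable of order $t$, with $M=\lceil N^{\tau/(\tau+1)}\rceil$.*

*(a) With probability at least $1/2-\varepsilon$, plain search costs $O(d^3N^{\tau/(\tau+1)})$.*

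*(b) Under Gaussian noise, perturbed search with suitable $K$, $\theta$ and $J$ scans $x$ with probability at least $1-\varepsilon$, using $O(d^3N^{\tau/(\tau+1)})$ inner products.*

*The values of $\theta$ and $J$ and the implied constants depend only on $\alpha,\mu,\varepsilon,t,\tau$.*

The condition can always be met by taking $t=\tau$ large. The search is thus polynomially sublinear for every $\alpha>0$ and $\mu<1$ when $d=N^{o(1)}$. For $\alpha^2>1/(2-\mu)$ we may take $t=\tau=2$, and the cost is $O(d^3N^{2/3})$.

As an example, take $\alpha=0.9$ and coherence $3/4$, with $d=\Theta(\log^3N)$ and Gaussian noise. Theorems 3 and 5 show that, with the best choice of $M$, the worst-case cost of plain search at recall $0.49$ is $N^{2/3+o(1)}$. With $M=\lceil N^{2/3}\rceil$, Theorem 4 gives a database on which recall $0.51$ costs $N^{1-o(1)}$. On that same index, perturbed search reaches recall $0.99$ at cost $N^{2/3+o(1)}$.

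## 6 Analysis

### 6.1 Gain of a swap

We prove Proposition 1. Replace the memory vector of a smallest unit by $z$, and reassign the vectors. A vector outside that unit improves by at least $(x^\top z-a_x)_+$. A vector inside it improves by at least $x^\top z-a_x\ge(x^\top z-a_x)_+-2$. The unit has at most $N/M$ vectors, so $Q$ increases by at least $\Gamma(z)-2N/M$. For an optimal codebook this gives $\Gamma(z)\le2N/M$ for all $z$, which implies stability.

The algorithm works in rounds. In each round it draws $T=\lceil M\log((2M+1)/\delta)\rceil$ samples from each of the $M+1$ laws in the definition of stability. If a sample has $\Gamma(z)>3N/M$, it performs the swap above and starts a new round. Otherwise it stops.

Each swap raises $Q\in[-N,N]$ by more than $N/M$, so there are at most $2M+1$ rounds. This remains true if Lloyd iterations are inserted after the swaps.

If the current codebook is not stable, one of the laws has $\mathbb E\,\Gamma>5N/M$. Since $\Gamma\le2N$, that law has $\mathbb P(\Gamma>3N/M)>1/M$. The algorithm therefore stops in this round with probability at most $e^{-T/M}\le\delta/(2M+1)$. Evaluating $\Gamma$ takes $O(Nd)$ operations, which gives the stated complexity. ∎

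### 6.2 A point drawn on a random great circle

Fix $x$ with $r=r_x>0$, and write $a=a_x$ and $k=d-1$. For a unit vector $v$, let $\rho$ be the distance from $x$ to the line $\mathbb Rv$. Define

$$L(v)=\frac{k(\rho^2-r^2)}{2r^2},\qquad W_x(v)=e^{-L_+}+L_-=e^{-L_+}(1+L_-).$$

The weight $W_x(v)$ equals $1$ when $v=m_{j(x)}$, and it decreases as $\rho$ grows.

**Lemma 1.** *For $z\sim\Pi_v$, we have $\mathbb E\,(x^\top z-a)_+\ge r^3W_x(v)/(20d^2)$.*

*Proof.* Write $z=v\cos\omega+u\sin\omega$, where $\omega$ is a uniform angle and $u$ is uniform on the unit sphere of $v^\perp\simeq\mathbb R^k$. Let $\gamma$ be the angle between $u$ and the projection of $x$ on $v^\perp$, or any fixed direction if $\rho=0$. Then

$$x^\top z=b\cos(\omega-\omega_0),\qquad b^2=1-\rho^2\sin^2\gamma,$$

for some $b\ge0$ and some $\omega_0$ that depend only on $u$.

The density of $\gamma$ on $[0,\pi]$ is proportional to $\sin^{k-2}\gamma$. Moreover, $(k-1)\int_0^\pi\sin^{k-2}=k\int_0^\pi\sin^k\le\sqrt{2\pi k}$, because $\cos\phi\le e^{-\phi^2/2}$ for $|\phi|\le\pi/2$. Hence, for $0\le\sigma\le1$,

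$$\mathbb P(\sin\gamma\le\sigma)\ge\frac{2\int_0^{\arcsin\sigma}\sin^{k-2}\gamma\,\cos\gamma\,d\gamma}{\int_0^\pi\sin^{k-2}\gamma\,d\gamma}\ge\sqrt{\frac2{\pi k}}\;\sigma^{k-1}.\tag{5}$$

Take $\sigma^2=(1-1/d)\min(1,r^2/\rho^2)$. Then

$$\sigma^{k-1}\ge\sigma^k=(1-1/d)^{k/2}(1+2L_+/k)^{-k/2}\ge e^{-1/2}e^{-L_+}.$$

On the event $\sin\gamma\le\sigma$, put $h=(b^2-a^2)/2\le1/2$. We have

$$2h\ge r^2-(1-1/d)\min(\rho^2,r^2)=\frac{r^2}{d}(1+2L_-).$$

Also $b-a\ge b-|a|\ge h$, so $x^\top z-a\ge h-(\omega-\omega_0)^2/2$. The average over $\omega$ of $(x^\top z-a)_+$ is therefore at least $(2h)^{3/2}/(3\pi)$. Multiplying by the probability of the event gives

$$\mathbb E\,(x^\top z-a)_+\ge\frac{e^{-1/2}\sqrt{2/\pi}}{3\pi}\cdot\frac{r^3}{d^2}\,e^{-L_+}(1+L_-).$$

The constant exceeds $1/20$. ∎

**Proof of Theorem 2.** Apply Lemma 1 with $v=m_j$ to the vectors of unit $j$, for which $W_x(v)=1$. Summing and using stability gives the first claim.

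A vector of unit $j$ with $r_x<r$ has $|x^\top m_j|>\sqrt{1-r^2}$. If $n$ such vectors have the same sign of $x^\top m_j$, then $n^2(1-r^2)<\|\sum x\|^2\le n+n^2\mu$. So $n<1/(1-\mu-r^2)$. Counting both signs gives $n_0$, and (4) follows. ∎

### 6.3 Sums of competing memory vectors

The next lemma is the core of the paper. It holds for every codebook.

**Lemma 2.** *Let $x$ be admissible, and let $v$ be the normalized sum of $t$ memory vectors drawn uniformly with replacement. Then the mean of $W_x(v)$ is at least $(\varepsilon_xK/M)^\tau$.*

*Proof.* Write $\varepsilon=\varepsilon_x$. We may assume $\varepsilon>0$, which forces $K<M$. For a $t$-tuple of memory vectors with average $\bar m$, the point $a\bar m$ lies on the line $\mathbb Rv$. Hence

$$\rho^2-r^2\le\|x-a\bar m\|^2-r^2=2a(a-x^\top\bar m)-a^2(1-\|\bar m\|^2).\tag{6}$$

We always have $x^\top\bar m\le a$. If $a\le0$, the right side of (6) is nonpositive, so $W_x\ge1$ for every tuple and the lemma holds. From now on $a>0$.

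**A law on the competitors.** Let $P$ be the law of the noise, and let $B(z)$ be the set $B$ when $Z=z$. The set $\{z:|B(z)|>K\}$ has probability $(1+\varepsilon)/2$. Its intersection $S$ with its mirror image is symmetric, and $P(S)\ge\varepsilon$.

Draw $Z$ from $P$ conditioned on $S$, then draw an index $I$ uniformly from $B(Z)$. By symmetry, $\mathbb EZ=0$. Let $p$ be the law of $I$ and $H\le\log M$ its entropy. Every $p_j$ is at most $1/K$. Put

$$o=\mathbb E\,m_I,\qquad\Delta^2=\mathbb E\|m_I-o\|^2=1-\|o\|^2 .$$

Since $I\in B(Z)$, we have $\alpha(a-x^\top m_I)\le\beta Z^\top(m_I-m_{j(x)})$. Taking expectations and using $\mathbb EZ=0$ gives

$$a-x^\top o\le\frac\beta\alpha\,\mathbb E\,Z^\top(m_I-o).\tag{7}$$

**Contribution of the noise.** The density of the law of $(Z,I)$ with respect to $P\otimes p$ is at most $1/(\varepsilon Kp_j)$ at $(z,j)$. The Kullback–Leibler divergence between these laws is thus at most $D=H-\log(\varepsilon K)$.

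For $\lambda>0$, let $f(z,j)=\lambda z^\top(m_j-o)-\lambda^2\|m_j-o\|^2/(2k)$. By (1), $e^f$ has mean at most $1$ under $P\otimes p$. Jensen's inequality then gives $\mathbb Ef(Z,I)\le D$, that is,

$$\lambda\,\mathbb E\,Z^\top(m_I-o)\le D+\frac{\lambda^2\Delta^2}{2k}.\tag{8}$$

**Effect of summing.** Now draw a $t$-tuple from $p^{\otimes t}$. Its average satisfies $\mathbb E\,\bar m=o$ and $\mathbb E(1-\|\bar m\|^2)=(1-1/t)\Delta^2$. From (6) and (7),

$$\mathbb EL\le\frac{ka\beta}{\alpha r^2}\,\mathbb E\,Z^\top(m_I-o)-\frac{ka^2\Delta^2}{2r^2}\Big(1-\frac1t\Big).$$

Apply (8) with $\lambda=ka\beta/(\alpha r^2\tau)$. Since $x$ is admissible,

$$\mathbb EL\le\tau D+\frac{ka^2\Delta^2}{2r^2}\Big(\frac{s_x^2}{\tau}-1+\frac1t\Big)\le\tau D.\tag{9}$$

**Counting tuples.** Let $q=\mathbb EL_-$, so that $\mathbb EL_+=\mathbb EL+q$. The sums below run over all $M^t$ tuples. By Jensen's inequality, (9) and $\tau\ge t$,

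$$\sum e^{-L_+}\ge\mathbb E\,\frac{e^{-L_+}}{p^{\otimes t}}\ge e^{tH-\tau D-q}=(\varepsilon K)^\tau e^{-(\tau-t)H}e^{-q}\ge M^t\Big(\frac{\varepsilon K}M\Big)^\tau e^{-q}.$$

Every tuple has probability at most $K^{-t}$, so

$$\sum L_-\ge K^tq\ge M^t\Big(\frac{\varepsilon K}M\Big)^\tau q .$$

Adding the two bounds and using $e^{-q}+q\ge1$ proves the lemma. ∎

**Proof of Theorem 1.** For admissible $x$, Lemmas 1 and 2 give

$$r_x^3(\varepsilon_xK/M)^\tau\le20\,d^2\;\mathbb E_{z\sim\Pi^t}(x^\top z-a_x)_+ .$$

Summing over $x$ and using stability gives (2).

Let $\mathcal G$ be the set of admissible vectors with $r_x\ge r$. For the value of $K$ in (3), inequality (2) gives $N^{-1}\sum_{x\in\mathcal G}\varepsilon_x^\tau\le\varepsilon^\tau$. Hence $N^{-1}\sum_{x\in\mathcal G}\varepsilon_x\le\varepsilon$. Finally, $\mathbb P(R>K\mid x)\le(1+\varepsilon_x)/2$ for every $x$, and $\varepsilon_x\le1$ outside $\mathcal G$. This proves (3). ∎

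### 6.4 Cost of the search

We prove Theorem 5. Choose $\theta>0$ and $0<r^2<1-\mu$ such that

$$(1+\theta^2)\beta^2/\alpha^2\le\tau(1-1/t)\,r^2 .$$

By Theorem 2, all but a fraction $\eta\le n_0M/N=o(1)$ of the vectors have $r_x\ge r$. These vectors are admissible, even when $\beta$ is replaced by $\beta'=\beta\sqrt{1+\theta^2}$. By (4), any $K=O(d^{2/\tau}M^{1-1/\tau})$ units hold $O(d^3NM^{-1/\tau})=O(d^3N^{\tau/(\tau+1)})$ vectors. Part (a) now follows from (3).

For (b), a perturbed query equals $\alpha x+\beta'Z'$, where $Z'\sim\mathcal N(0,I_d/d)$ has correlation $\varrho=(1+\theta^2)^{-1/2}$ with $Z$. Apply (2) to this query with

$$K=2\big(100\,d^2/(\varepsilon r^3)\big)^{1/\tau}M^{1-1/\tau}.$$

All but a fraction $\varepsilon+\eta$ of the vectors have $\varepsilon_x\le1/2$. Fix such an $x$. The set $G$ of values of $Z'$ that give rank at most $K$ has probability at least $1/4$.

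Borell's reverse hypercontractive inequality [20] states that, for Gaussian vectors with correlation $\varrho\in(0,1)$ and any measurable sets $F,G$,

$$\mathbb P(Z\in F,\ Z'\in G)\ge\big(\mathbb P(Z\in F)\,\mathbb P(Z'\in G)\big)^{1/(1-\varrho)} .$$

Let $p_0=(\varepsilon/4)^{1/(1-\varrho)}$ and $F=\{z:\mathbb P(Z'\in G\mid Z=z)<p_0\}$. The left side is less than $p_0$, so $\mathbb P(Z\in F)<\varepsilon$. When $Z\notin F$, the $J=\lceil p_0^{-1}\log(1/\varepsilon)\rceil$ independent perturbations all fail with probability at most $\varepsilon$. The total probability of failure is at most $3\varepsilon+\eta$. Replacing $\varepsilon$ by $\varepsilon/4$ concludes the proof. ∎

### 6.5 Databases made of atoms

This section describes the optimal codebooks of the databases used in Theorems 3 and 4. All estimates are for $N\to\infty$ and are uniform in $M$.

Split $\mathbb R^d$ into a constant number $\ell$ of orthogonal blocks of dimension $d_0=\lceil\log^3N\rceil$. Put

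$$\zeta=3\sqrt{\log(10N)/d_0}=\Theta(d^{-1/3}),\qquad\delta=d^{-0.6},$$

and note that $\zeta^2=o(\delta)$.

**Atoms.** In each block we choose at most $N$ unit vectors, called atoms, with two properties:

- distinct atoms $e,e'$ satisfy $|e^\top e'|\le\zeta$;
- for every vector $h$ of the block, fewer than $d_0$ atoms satisfy $|e^\top h|>\zeta\|h\|$.

Independent uniform atoms have both properties with probability tending to $1$. For the first, each pair fails with probability at most $2e^{-\zeta^2d_0/2}$. If the second fails, some signed sum of $d_0$ atoms has norm above $\zeta d_0$. It then has inner product above $\zeta d_0/2$ with a point of a fixed $1/2$-net of the sphere, of size at most $5^{d_0}$. There are at most $(10N)^{d_0}$ choices of the atoms, the signs and the net point. Each has probability at most $e^{-\zeta^2d_0^2/8}=(10N)^{-9d_0/8}$.

**Databases.** Each database vector is a combination $x=\sum_ec_{x,e}\,e$ of at most three atoms from distinct blocks, with positive weights whose squares sum to $1$. Its largest weight is $c_x\ge1/\sqrt3$. We assume that:

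- **(A)** any two atoms occur together in at most $N/(Md^3)$ database vectors;
- **(B)** some set of at most $M$ atoms contains, for each $x$, an atom of $x$ of weight $c_x$.

Fix an optimal codebook. The *group* of an atom $e$ is $G(e)=\{j:\|m_j-e\|\le3\sqrt\delta\}$. Distinct atoms have disjoint groups.

**Lemma 3.** *Under (A) and (B), all but $o(N)$ of the database vectors, called regular, have the following properties.*

*(i) We have $a_x=c_x+O(\delta)$, and $j(x)\in G(e(x))$ for an atom $e(x)$ of $x$ of weight at least $c_x-2\delta$. We say that $e(x)$ serves $x$.*

*(ii) With probability $1-o(1)$ over $Z$, for every atom $e$ of $x$ and every $j\in G(e)$,*

$$m_j^\top Y=\alpha c_{x,e}+\beta\,e^\top Z+O(\delta).\tag{10}$$

*Proof.* Call an atom $e$ *heavy* for $m_j$ if $|e^\top m_j|$ exceeds $\zeta$ times the norm of the component of $m_j$ in the block of $e$. Fewer than $d$ atoms are heavy for each $m_j$. Call $x$ *exceptional* if two of its atoms are heavy for the same memory vector. By (A), at most $Md^2\cdot N/(Md^3)=N/d$ vectors are exceptional.

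Let $x$ be non-exceptional and $m$ a memory vector. Let $e$ be the atom of $x$ that is heavy for $m$, or any atom of $x$ if none is heavy. The other atoms are not heavy and lie in other blocks. By the Cauchy–Schwarz inequality,

$$|x^\top m-c_{x,e}\,e^\top m|\le\zeta\sqrt{1-(e^\top m)^2}\le\zeta\|m-e\|.\tag{11}$$

In particular, $x^\top m\le(c_{x,e}^2+\zeta^2)^{1/2}\le c_x+\zeta^2$.

A codebook containing the atoms in (B) has $Q\ge\sum_xc_x$, so the optimal one does too. Therefore

$$\sum_{x\text{ non-exceptional}}(c_x+\zeta^2-a_x)\le N\zeta^2+N/d=o(N\delta).$$

All the terms are nonnegative. So all but $o(N)$ vectors are non-exceptional and satisfy $a_x\ge c_x-\delta$. These are the regular vectors.

For regular $x$, take $m=m_{j(x)}$ and let $e(x)=e$ be the atom in (11). From $(c_{x,e}^2+\zeta^2)^{1/2}\ge c_x-\delta$ we get $c_{x,e}\ge c_x-2\delta\ge1/2$. Substituting $e^\top m=1-\|m-e\|^2/2$ in (11) gives

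$$\|m-e\|^2/4\le\delta+\zeta\|m-e\|,$$

so $\|m-e\|\le3\sqrt\delta$. This proves (i).

If $e$ is an atom of $x$ and $j\in G(e)$, then $e$ is heavy for $m_j$. So (11) gives $x^\top m_j=c_{x,e}+O(\delta)$. There are at most $M$ pairs $(j,e)$ with $j\in G(e)$. With probability at least $1-2Me^{-\zeta^2d/2}=1-o(1)$, all of them satisfy $|Z^\top(m_j-e)|\le3\zeta\sqrt\delta=O(\delta)$. This proves (ii). ∎

For the atoms of a given $x$, the variables $e^\top Z$ are independent $\mathcal N(0,1/d)$. They therefore differ pairwise by more than $d^{-0.52}$ with probability $1-o(1)$, and this margin dominates the error term in (10).

### 6.6 The two hard databases

**Proof of Theorem 3.** Put $A$ atoms in each of the $\ell$ blocks, and let $A\to\infty$. Let $\mathcal X$ consist of all vectors $(e+e'+e'')/\sqrt3$ with atoms in three distinct blocks. Then $N=\binom\ell3A^3$, and distinct vectors have inner product at most $2/3+\zeta<3/4$. Put $M_+=N/(\ell Ad^3)=\Theta(N^{2/3}/d^3)$.

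If $M>M_+$, then $C>M_+$. If $M<\ell A$, all but $\varepsilon N$ vectors lie in units of size at least $\varepsilon N/M=\Omega(N^{2/3})$. The bound on $C$ holds in both cases.

Suppose now that $\ell A\le M\le M_+$. Conditions (A) and (B) hold, since two atoms occur together at most $\ell A$ times. Call an atom *poor* if it serves fewer than $N/(\ell^2A)$ vectors, and let $f$ be the fraction of poor atoms.

Three independent uniform atoms lie in distinct blocks with probability at least $1-3/\ell$. So at least $(f^3-3/\ell)N$ database vectors have only poor atoms. Each of these is irregular or is served by a poor atom, which leaves room for at most $N/\ell+o(N)$ of them. Hence $f\le(5/\ell)^{1/3}$ for large $N$. By symmetry, at most $3fN$ vectors contain a poor atom.

Take a regular $x$ with no poor atom. The atom $e(x)$ does not depend on $Z$. With probability $2/3-o(1)$, another atom $e'$ of $x$ has $e'^\top Z>e(x)^\top Z+d^{-0.52}$. By (10), all the units of $G(e')$ then outrank that of $x$, and they hold at least $N/(\ell^2A)$ vectors. Thus

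$$\mathbb P\big(C-M\ge N/(\ell^2A)\big)\ge2/3-3(5/\ell)^{1/3}-o(1).$$

Choosing $\ell$ large proves the bound on $C$.

Finally, take $M=\lfloor M_+\rfloor$, so that $A=\Theta(d^{3/2}\sqrt M)$. By (4), every unit holds $O(d^2N/M)$ vectors. On the event above, $R=\Omega(M/(Ad^2))=\Omega(\sqrt M/d^{7/2})$. Lemma 3(i) gives $r_x^2=2/3+o(1)$ for regular $x$. ∎

**Proof of Theorem 4.** Use three blocks. The first has $\lfloor M/2\rfloor$ atoms $e_i$. The second has $d^4$ atoms $f_k$, called hubs. The third has one private atom $g_x$ for each database vector. There are two types of vectors.

- **Type I.** There are $\lfloor(1-\varepsilon)N\rfloor$ vectors $x=(0.6+d^{-0.55})\,e_i+0.6\,f_k+c\,g_x$, where $c\approx0.53$ makes the norm $1$. They are spread as evenly as possible over the pairs $(i,k)$.
- **Type II.** The remaining vectors are $x=0.8\,f_k+0.6\,g_x$, spread as evenly as possible over the hubs.

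Distinct vectors have inner product at most $0.72+o(1)<3/4$. Two atoms occur together $O(N/(Md^4))$ times, so (A) holds. The atoms $e_i$ and $f_k$ give (B).

Since $\delta=o(d^{-0.55})$, Lemma 3(i) shows that a regular vector of type I is served by its atom $e_i$. A regular vector of type II is served by its hub. Only $o(N)$ vectors are irregular, so all but a vanishing fraction of the hubs serve at least $\varepsilon N/(2d^4)$ vectors.

Almost every vector of type I is therefore regular and contains such a hub. For such a vector, $f_k^\top Z>e_i^\top Z+d^{-0.52}$ with probability $1/2-o(1)$. This margin dominates the difference $d^{-0.55}$ between the two weights. By (10), all the units of $G(f_k)$ then outrank that of $x$. Hence

$$\mathbb P\big(C\ge\varepsilon N/(2d^4)\big)\ge(1-\varepsilon)/2-o(1),$$

which proves the theorem. ∎

### 6.7 Uniformly distributed vectors

We prove Proposition 2. Let $K=M^{1-\alpha^2-\eta}$, and let $\gamma_d$ be the standard Gaussian measure.

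**A fixed codebook.** Let $V_j$ be the cone of vectors assigned to unit $j$. Let $U_j$ be the cone of queries for which unit $j$ has rank at most $K$. Then $\sum_j\gamma_d(V_j)=1$ and $\sum_j\gamma_d(U_j)\le K$. Call $j$ *small* if $\gamma_d(V_j)\le M^{-1+\xi}$, where $\xi>0$ is chosen below.

Let $G,G'$ be standard Gaussian vectors with correlation $\alpha$. Nelson's hypercontractive inequality [21] gives

$$\mathbb P(G\in V,\ G'\in U)\le\gamma_d(V)^{1-u}\gamma_d(U)^v\qquad\text{for }0<v<1,\quad u=\frac{\alpha^2v}{1-v+\alpha^2v}<v.$$

By Hölder's inequality,

$$\sum_{j\text{ small}}\mathbb P(G\in V_j,\ G'\in U_j)\le M^{-(1-\xi)(v-u)}K^v .$$

Since $(v-u)/v\to1-\alpha^2$ as $v\to0$, we can fix $v$ and $\xi$ so that the right side tends to zero.

Put $x=G/\|G\|$. Given $G$, the vectors $G'/\sqrt d$ and $Y$ are Gaussian with the same covariance. Their means differ by $(\alpha/\beta)\,\big|\|G\|-\sqrt d\,\big|$ standard deviations, which is bounded in probability. So the event "$j(x)$ is small and $R\le K$" has probability $o(1)$ for a fresh pair $(x,Y)$, uniformly over codebooks.

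**The learned codebook.** Give each database vector an independent query, producing $N$ independent pairs. The event above is determined by the set of small indices and by the signs of $x^\top(m_j-m_k)$ and $Y^\top(m_j-m_k)$. These are linear forms in the $Md$ coordinates of the codebook. On $2N$ pairs, such events therefore realize at most $\exp(O(Md\log N))=e^{o(N)}$ patterns. By the Vapnik–Chervonenkis inequality [22], their empirical frequencies are within $o(1)$ of their probabilities, uniformly, with probability tending to $1$. This applies in particular to the optimal codebook.

Finally, the database has coherence $o(1)$ with probability tending to $1$. At most $M^{1-\xi}$ units are not small, and by (4) they hold $O(d^2NM^{-\xi})=o(N)$ vectors. ∎

### 6.8 Euclidean k-means

Let the database and the centers $m_j$ lie in the unit ball. Put $r_x=\min_j\|x-m_j\|$ and $Q=-\frac12\sum_xr_x^2$, and rank the units by their distance to $Y/\alpha$. The gain of $z$ is now $\Gamma(z)=\frac12\sum_x(r_x^2-\|x-z\|^2)_+$.

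The swap of Section 6.1 gives $\Gamma(z)\le2N/M$ for an optimal codebook. This extends to all $z\in\mathbb R^d$, because projecting $z$ onto the ball does not decrease its gain.

In Lemma 1, take $v=\bar m$, $\rho=\|x-v\|$ and $z=v+\omega u$, with $u$ uniform on the unit sphere and $\omega$ uniform on $[-4,4]$. The gain from $x$ is $(h-(\omega-\omega_0)^2/2)_+$, where $2h=r^2-\rho^2\sin^2\gamma\le4$ and $|\omega_0|\le2$. For $h>0$, its average over $\omega$ is $(2h)^{3/2}/12$. Using (5) in dimension $d$, the lemma follows with $25$ in place of $20$.

In Lemma 2, the condition $I\in B(Z)$ reads

$$\|x-m_I\|^2-r^2\le2(\beta/\alpha)\,Z^\top(m_I-m_{j(x)}).$$

With $\Delta^2=\mathbb E\|m_I-o\|^2$, we also have $\mathbb E\|x-\bar m\|^2=\mathbb E\|x-m_I\|^2-(1-1/t)\Delta^2$. These give (9) with $a=1$, and the rest of the proof is unchanged. Since $25\cdot2\le100$, the constants in the two theorems remain valid. ∎

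## 7 Conclusion

The k-means objective alone guarantees sublinear search for noisy queries on any well-separated database. When the noise does not exceed the quantization error, the worst-case rank of the right unit is $\sqrt M$ and the worst-case cost is $N^{2/3}$, up to polynomial factors in $d$. The usual ranking achieves this for recall below $1/2$ and can fail completely above it. A constant number of perturbed queries achieves it at any recall below $1$.

These results have limits. The query must be a symmetric sub-Gaussian perturbation of a stored vector, so adversarial queries are not covered. The powers of $d$ are not optimized, and the bounds are asymptotic rather than numerical predictions. We have not determined the exact exponent when $s^2>1$ is not an integer. We also do not know whether perturbed search, or any other use of the same memory vectors, can go below $N^{2/3}$ on every database when the noise is small.
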